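\documentclass[a4paper,11pt]{scrartcl}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand*\di{\mathop{}\!\mathrm{d}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ZZ}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\bar y}
\newcommand{\bu}{\bar u}
\newcommand{\bq}{\bar q}
\newcommand{\hx}{\hat x}
\newcommand{\hp}{\hat\psi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dvg}{div}

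\title{No-Gap Second-Order Conditions for Optimal Control of a Variational Inequality of the Second Kind with Sign-Changing States and Branch Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of the elliptic variational inequality of the second kind associated with the $L^1$-norm in dimension $d\le3$. The control-to-state operator is expanded to second order with respect to $L^2$-perturbations. We assume that the reference control is Lipschitz continuous, that its state belongs to $W^{2,\infty}$, and that at the degenerate zeros of the state strict complementarity holds and the state is monotone in a cone of directions. Inside the domain this monotonicity excludes only singular one-phase free boundary points. The state may change sign and vanish on open sets, and its set of branch points is unrestricted. The second-order term is an explicit integral over the free boundary, which in general is not a quadratic form. Under these assumptions, and for bounded desired states, we obtain necessary and sufficient second-order conditions without gap. They characterize the quadratic growth condition used in finite element error analysis.
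\end{abstract}

\noindent\textbf{Keywords:} optimal control, variational inequalities of the second kind, second-order conditions, two-phase membrane problem, branch points

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49K20, 49K40, 49J40, 35R35

\section{Introduction}
We investigate local optimality in the control problem
\begin{equation}\label{P}\tag{P}
\left.\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u-u_d\|_{L^2(\Omega)}^2,\\
&\text{s.t.}\ \int_\Omega\nabla y\cdot\nabla(\phi-y)+|\phi|-|y|\di x\ge\int_\Omega u(\phi-y)\di x\quad\forall\phi\in H_0^1(\Omega).
\end{aligned}\ \right\}
\end{equation}
The data are specified in Section~\ref{sec:pre}. The constraint is a scalar model of friction, and we denote its solution operator by $S$.

Meyer and Weymuth \cite{MW} proved finite element error estimates for \eqref{P} under the hypothesis that $f(u):=J(S(u),u)$ satisfies the quadratic growth condition
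\begin{equation}\label{QG}
\exists\,\delta,\epsilon>0:\quad f(u)\ge f(\bu)+\delta\|u-\bu\|_{L^2(\Omega)}^2\quad\text{if }\|u-\bu\|_{L^2(\Omega)}\le\epsilon .
\end{equation}
They also gave a sufficient condition for \eqref{QG}. It forbids the state to cross zero with nonvanishing gradient, and it contains a sign condition that must be checked for all controls near $\bu$. Our aim is to decide \eqref{QG} from quantities at $\bu$ alone, in particular when the state changes sign.

The first-order theory of \eqref{P} was developed in \cite{DM,CM,CMST} under structural assumptions on the zero set of the state. For the obstacle problem, second-order sufficient conditions based on signs of multipliers are found in \cite{KW,ADH,CW}, and the counterexamples in \cite{CW} indicate why necessary conditions are difficult. No-gap conditions with curvature terms related to level sets are known for equations with continuous nonsmooth nonlinearities \cite{CNR,Nhu}. In free boundary theory, Blank and LeCrone \cite{BL} proved linear stability of the contact set of the obstacle problem in measure. Serfaty and Serra \cite{SS} expanded a regular one-phase free boundary to second order under smooth perturbations. We know of no corresponding expansion for $S$, and of no second-order necessary condition for \eqref{P}.

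The main obstruction is that the state has two phases. These may be separated by an interface with nonzero gradient or by a region where the state vanishes, and the two situations meet at \emph{branch points}. There the free boundary consists of two $C^1$-graphs, which in general are not $C^{1,\mathrm{Dini}}$, see Shahgholian, Uraltseva and Weiss \cite{SUW}. An arbitrarily small perturbation can separate the graphs or glue them together, so the perturbed free boundaries are not images of the given one under a deformation. In addition, an $L^2$-perturbation of the control does not preserve the $C^1$-regularity of the state if $d\ge2$.

We work under Assumption~\ref{ass}. It requires a Lipschitz control, a state in $W^{2,\infty}(\Omega)$, and, at the degenerate zeros of the state, strict complementarity and monotonicity in a cone of directions. The monotonicity is automatic at branch points. We prove that $S$ is then Fr\'echet differentiable at $\bu$ with a remainder of order $3/2$ (Theorem~\ref{thm:first}), and that it has an explicit second-order expansion (Theorem~\ref{thm:second}). At branch points the expansion contains a term that is active only if the phases are pushed into each other. As a consequence, \eqref{QG} holds if and only if $\bu$ is stationary and an explicit two-homogeneous functional is positive (Theorem~\ref{thm:opt}). Singular one-phase points and biactive zeros, such as the one in the example of \cite{MW}, are not covered. The Lipschitz continuity of $\bu$ is a hypothesis, which we do not derive from optimality.

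The proofs rest on a pointwise bound for the displacement of the free boundary. To obtain it we combine comparison with translates, a standard device for obstacle problems \cite{PSU}, with a dyadic potential estimate in the spirit of Kilpel\"ainen and Mal\'y \cite{KM}. The second-order term is then identified by a Rellich identity on the interface and by a blow-up argument on the rest of the free boundary.

The remainder is organized as follows. Section~\ref{sec:pre} contains the assumptions and the basic properties of the state. The linearized problem is analyzed in Section~\ref{sec:lin}, and $S$ is expanded in Section~\ref{sec:exp}. Section~\ref{sec:opt} treats the optimality conditions, which are evaluated for an example in Section~\ref{sec:ex}. The pointwise estimate and the blow-up argument are given in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Preliminaries}\label{sec:pre}
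\subsection{Notation and Problem Statement}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and we set $r^+:=\max\{r,0\}$. The symbol $\HH$ denotes the $(d-1)$-dimensional Hausdorff measure. States and perturbations are extended by zero outside $\Omega$. Points are written as $x=(x',x_d)$. For $d=1$, integrals and averages with respect to $x'$ are to be omitted. The constants $c,C>0$ may depend on the data and on the reference control, but not on its perturbation.

The data of \eqref{P} satisfy the following conditions:
\begin{itemize}
\item[i)] $\Omega\subset\R^d$, $d\in\{1,2,3\}$, is a bounded domain that is convex or of class $C^{1,1}$.
\item[ii)] $y_d\in L^\infty(\Omega)$, $u_d\in L^2(\Omega)$ and $\nu>0$.
\end{itemize}

\subsection{Known Results}
For $u\in L^2(\Omega)$, the state $y=S(u)\in H^2(\Omega)\cap H_0^1(\Omega)$ is characterized by the existence of a slack variable $q$ with
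\begin{equation}\label{state}
-\Delta y+q=u,\qquad |q|\le1,\qquad qy=|y|\quad\text{a.e. in }\Omega,
\end{equation}
see \cite[Section~2]{MW}. In particular, $q=u$ a.e.\ on $\{y=0\}$. We also need Kato's inequality and the local maximum principle, cf.\ \cite[Chapter~8]{GT} for the latter.

\begin{lemma}\label{lem:sub}
Let $B_r$ be a ball of radius $r$, and let $h\in L^2(B_r)$.
\begin{itemize}
\item[a)] Suppose that $F\in H^1(B_r\cap\Omega)$ satisfies $\Delta F\ge h$ and that $F^+=0$ on $B_r\cap\partial\Omega$. Then the zero extension of $F^+$ satisfies $\Delta F^+\ge h\one_{\{F>0\}}$ in $B_r$.
\item[b)] If $0\le F\in H^1(B_r)$ and $\Delta F\ge h$, then
\[
\sup_{B_{r/2}}F\le Cr^{-d}\int_{B_{3r/4}}F\di x+Cr^{2-d/2}\|h\|_{L^2(B_r)} .
\]
\end{itemize}
\end{lemma}

From now on $\bu$ is a fixed control with state $\by$ and slack variable $\bq$. Given $v\in L^2(\Omega)$, we denote by $y$ and $q$ the state and slack variable of $\bu+v$, and we put $w:=y-\by$. Then
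\begin{equation}\label{weq}
\Delta w=q-\bq-v,\qquad (q-\bq)w\ge0,\qquad \Delta|w|\ge-|v| ,
\end{equation}
and consequently
\begin{equation}\label{lip}
\|w\|_{H^1(\Omega)}+\|w\|_{L^\infty(\Omega)}\le C\|v\| .
\end{equation}

\subsection{The Zero Set of the State}
For $\by\in C^1(\overline\Omega)$ we define the phases $\Omega_\pm:=\{\pm\by>0\}$, their boundaries $\Gamma_\pm:=\partial\Omega_\pm$, and
\begin{gather*}
\MM:=\{x\in\Omega:\by(x)=0,\ \nabla\by(x)\ne0\},\qquad
\ZZ:=\{x\in\overline\Omega:\by(x)=0,\ \nabla\by(x)=0\},\\
\Gamma:=\Gamma_+\cup\Gamma_-,\qquad \NN_\pm:=\Gamma_\pm\cap\ZZ,\qquad\lambda_\pm:=1\mp\bu .
\end{gather*}
The elements of $\ZZ$ are the \emph{degenerate zeros}, and those of $\NN_+\cap\NN_-$ are the \emph{branch points}. The following hypothesis is in force throughout.

\begin{assumption}\label{ass}
We have $\bu\in W^{1,\infty}(\Omega)$ and $\by\in W^{2,\infty}(\Omega)$. At every $x_0\in\ZZ$ it holds $|\bu(x_0)|<1$, and in a neighborhood of $x_0$ the function $\by$ is nondecreasing in all directions of some open cone.
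\end{assumption}

\begin{remark}\label{rem:ass}~
\begin{itemize}
\item Let $\bu$ be Lipschitz with $|\bu|<1$ on $\ZZ$. Then $\by\in W^{2,\infty}_{\rm loc}(\Omega)$ by \cite{Sha}. Near $\ZZ$ the state solves the two-phase membrane equation $\Delta\by=\lambda_+\one_{\Omega_+}-\lambda_-\one_{\Omega_-}$ with positive Lipschitz coefficients. Monotonicity in a cone is trivial in the interior of $\ZZ$. It holds near every branch point in $\Omega$ by the directional monotonicity proved in \cite{SUW}. It also holds near one-phase points at which $\ZZ$ has positive density, see \cite{Caf,PSU}. Inside $\Omega$ we therefore exclude only the singular one-phase points, at which $\ZZ$ has density zero. At $\partial\Omega$, regularity and monotonicity are genuine hypotheses, unless for instance $\by$ has compact support.
\item Some exclusion is necessary. For $\Omega=(-1,1)$ and $\by=\frac12x^2(1-x^2)$, the directional derivative of $S$ solves a variational inequality on the cone $\{z:z(0)\ge0\}$ and is not linear, see \cite{CM}.
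\item Locally, any closed subset of a hyperplane can be the set of branch points. Take a smooth $\eta=\eta(x')\ge0$ vanishing exactly on this set, and let
\[
\by=\tfrac12\big((x_d-\eta)^+\big)^2-\tfrac12\big((-x_d-\eta)^+\big)^2 .
\]
The control is determined in the phases, and between them we put $\bu=-|\nabla\eta|^2x_d/\eta$. It is Lipschitz because $|\nabla\eta|^2\le C\eta$ locally.
\end{itemize}
\end{remark}

Monotonicity in a cone obviously holds near the nondegenerate zeros as well. Around each zero $x_0\in\overline\Omega$ we may therefore rotate the coordinates so that $e_d$ is the axis of the cone, and choose a cylinder $U=U'\times(-\ell,\ell)$ centered at $x_0$ with the following properties. They hold in a neighborhood of $\overline U$, and we write $\psi:=\partial_d\by$.
\begin{itemize}
\item We have $|\nabla\by|\le C\psi$. If $x_0\notin\ZZ$, then $\psi\ge c$ in $\overline\Omega$. If $x_0\in\ZZ$, then $|\bu|\le1-c$.
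\item If $x_0\in\Gamma_\pm$, then $\Omega_\pm=\{\pm(x_d-\eta_\pm(x'))>0\}$ with a Lipschitz function $\eta_\pm$ and $|\eta_\pm|<\ell/2$. Otherwise the phase $\Omega_\pm$ is absent.
\item If $x_0\in\Omega$, then $\overline U\subset\Omega$.
\end{itemize}
We call $U$ a \emph{chart}, and an interior or boundary chart according to the position of $x_0$. Since $\Omega$ contains no open double cone with vertex on $\partial\Omega$, a boundary chart meets at most one phase. Up to the symmetry $(y,u,x_d)\mapsto(-y,-u,-x_d)$, we may assume in such a chart that $\by\ge0$ and that $\Omega$ is a Lipschitz epigraph. We fix finitely many charts $U_i$ and functions $0\le\chi_i\in C_c^\infty(U_i)$ with $\sum_i\chi_i=1$ near the zeros of $\by$ in $\overline\Omega$.

For $x\in U\cap\Omega_\pm$ we introduce the \emph{foot point} $\hx:=(x',\eta_\pm(x'))$, the distance $s:=|x-\hx|$ and the slope $\hp:=\psi(\hx)$. Every foot point lies in $\MM$, $\NN_\pm$ or $\partial\Omega$. On $\Gamma_\pm$ we have $\di\HH=\gamma_\pm\di x'$ with $\gamma_\pm:=(1+|\nabla\eta_\pm|^2)^{1/2}$. On $\MM$ this gives $|\nabla\by|^{-1}\di\HH=\hp^{-1}\di x'$.

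\begin{lemma}\label{lem:geo}
In $U\cap\Omega_\pm$ it holds $c(\hp+s)\le\psi\le C(\hp+s)$ and $|\by|\ge cs(\hp+s)$.
\end{lemma}

\begin{proof}
As $\psi$ is Lipschitz, it suffices to show $\psi\ge cs$ in a chart centered in $\ZZ$. For $r$ a small multiple of $s$, the ball $B_r(x)$ lies in the phase. There $\pm\Delta\by\ge c$ and $|\Delta\psi|\le C$. The divergence theorem and $|\nabla\by|\le C\psi$ show that the mean of $\psi$ over $\partial B_r(x)$ is at least $cr$. This mean differs from $\psi(x)$ by at most $Cr^2$.
\end{proof}

Perturbations will be measured by the potential
\[
I_\varrho v(x):=\int_0^\varrho r^{-d/2}\|v\|_{L^2(B_r(x))}\di r,\qquad0<\varrho\le1 .
\]
Fubini's theorem gives $\int_\Gamma\|v\|_{L^2(B_r(x))}^3\di\HH\le Cr^{d-1}\|v\|^3$. Since $d\le3$, Minkowski's inequality yields
\begin{equation}\label{pot}
\|I_\varrho v\|_{L^3(\Gamma)}\le C\varrho^{1/6}\|v\| .
\end{equation}
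The same holds on hyperplanes, so $I_\varrho v$ is finite a.e. The next result is proved in Appendix~\ref{app:A}.

\begin{proposition}[Pointwise Stability]\label{prop:pw}
There is $\varrho_0>0$ with the following property. Let $v\in L^2(\Omega)$, $0<\varrho\le\varrho_0$ and $x_0\in U\cap\overline\Omega$, and set $H:=I_\varrho v(x_0)+\varrho^{-1-d/2}\|w\|$. Then
\begin{equation}\label{pw}
|w(x)|\le CH\big(\psi(x_0)+|x-x_0|+H\big)\quad\text{for }|x-x_0|\le\varrho/4,
\end{equation}
where $C$ is independent of $v$, $\varrho$ and $x_0$.
\end{proposition}

By \eqref{lip}, the estimate \eqref{pw} holds for all $x$ if $H$ is replaced by $H_0(x_0)$, where
\[
H_0=H_0[v]:=I_{\varrho_0}v+\|v\| .
\]
Together with Lemma~\ref{lem:geo} this gives a constant $K$ such that
\begin{equation}\label{layer}
q=\bq\quad\text{a.e. in }U\cap\Omega_\pm\text{ where }s>KH_0(\hx)\text{ or }s>K\|v\|^{1/2}.
\end{equation}

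\section{The Linearized Problem}\label{sec:lin}
Following \cite{CM}, we introduce the Hilbert space
\[
V:=\Big\{z\in H_0^1(\Omega):\ z=0\text{ a.e. in }\ZZ,\ \ z=0\ \HH\text{-a.e. on }\NN_\pm,\ \ \int_\MM\frac{z^2}{|\nabla\by|}\di\HH<\infty\Big\}.
\]
For $v\in L^2(\Omega)$, let $z=Gv\in V$ be the solution of
\begin{equation}\label{lin}
(\nabla z,\nabla\phi)+\int_\MM\frac{2z\phi}{|\nabla\by|}\di\HH=(v,\phi)\quad\forall\phi\in V .
\end{equation}
The operator $G$ is self-adjoint in $L^2(\Omega)$ and compact into $H_0^1(\Omega)$. In an interior chart, each derivative $\partial_i\by$ solves the same equation as $z$ away from $\ZZ$, with right-hand side $\partial_i\bu$. Therefore
\begin{equation}\label{ratio}
-\dvg\big(\psi^2\nabla(z/\psi)\big)=\psi v-z\,\partial_d\bu\quad\text{in }U\setminus\ZZ .
\end{equation}
We use the representative of $z$ that is continuous outside $\ZZ$ and vanishes on $\ZZ$.

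\begin{lemma}\label{lem:weak}
Let $v\in L^2(\Omega)$ and $z=Gv$. Then $t^{-1}(S(\bu+tv)-\by)\rightharpoonup z$ in $H_0^1(\Omega)$ as $t\searrow0$. For $\varrho$, $x_0$ and $x$ as in Proposition~\ref{prop:pw},
\begin{equation}\label{pwz}
|z(x)|\le C\big(I_\varrho v(x_0)+\varrho^{-1-d/2}\|z\|\big)\big(\psi(x_0)+|x-x_0|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $y_t$, $q_t$, $w_t$ belong to $\bu+tv$. Along a subsequence, $w_t/t$ converges to some $z$ weakly in $H_0^1(\Omega)$, and strongly and a.e.\ in $L^2(\Omega)$ and $L^2(\Gamma)$. Dividing \eqref{pw} by $t$ gives \eqref{pwz} for a.e.\ $x$. The choice $x=x_0$ in \eqref{pw} shows that $z=0$ a.e.\ in $\ZZ$ and $|z|\le CH_0[v]\,\psi$ on $\Gamma\cap U$. Hence $z\in V$.

It remains to verify \eqref{lin} for bounded $\phi\in V$, as these functions are dense. Let $\chi=\chi_i$. The substitution $x_d=\eta_\pm+t\tau$ gives
\[
\frac1t\int_\Omega\chi\phi\,(q_t-\bq)\di x=\sum_\pm\int_{U'}\int_{\{\pm\tau>0\}}\big(\chi\phi\,(q_t-\bq)\big)(x',\eta_\pm+t\tau)\di\tau\di x' .
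\]
The integrand is bounded, and by \eqref{layer} it vanishes for $|\tau|>KH_0[v](\hx)$. On a.e.\ line the factor $\phi$ tends to $\phi(\hx)$, which is zero unless $\hx\in\MM$. For $\hx\in\MM$, the $H^1$-bound on $w_t/t$ and the convergence of the traces imply
\begin{equation}\label{stretch}
t^{-1}y_t(x',\eta_++t\tau)\to\hp\,\tau+z(\hx)\quad\text{locally in measure.}
\end{equation}
Moreover, $\int_\R\big(\sgn(\hp\tau+z(\hx))-\sgn\tau\big)\di\tau=2z(\hx)/\hp$. By dominated convergence the limit is $\int_\MM2\chi z\phi/|\nabla\by|\di\HH$. Summing over $i$ and using \eqref{weq} proves \eqref{lin}.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $v\in L^2(\Omega)$ and $z=Gv$.
\begin{itemize}
\item[a)] If $v\in L^\infty(\Omega)$, then $z$ is Lipschitz, and $|z|\le C\|v\|_{L^\infty(\Omega)}\psi$ in every chart. In interior charts, $z\nabla\by/|\nabla\by|^2$ is of class $C^1$ outside $\ZZ$.
\item[b)] Near each point of $\MM$, the function $z$ is of class $H^2$ on either side of $\MM$. There is $c_1>0$ such that
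\[
N(\hx):=\operatorname*{ess\,sup}_{|\tau|\le c_1\hp}|\nabla z(\hx+\tau e_d)|
\quad\text{satisfies}\quad\|N\|_{L^3(\MM\cap U)}\le C\|v\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $x_1\in U\cap\Omega\setminus\ZZ$, and let $r$ be a small fixed multiple of $\psi(x_1)$. Then $\psi$ is comparable to $r$ on $B_r(x_1)\cap\Omega$. In an interior chart, \eqref{ratio} shows that $\zeta:=(z/\psi)(x_1+r\,\cdot)$ solves a uniformly elliptic equation in $B_1$ with uniformly Lipschitz coefficient. The right-hand side is bounded by $Cr(|v(x_1+r\,\cdot)|+|\zeta|)$.

a) The bound $|z|\le C\|v\|_{L^\infty(\Omega)}\psi$ is \eqref{pwz} with $x=x_0$. Thus $\zeta$ is bounded in $C^{1,1/2}(B_{1/2})$, which bounds $\nabla z$ near $x_1$ uniformly. In a boundary chart, $z$ solves Poisson's equation in $B_r(x_1)\cap\Omega$, vanishes on $\partial\Omega$ and is of size $O(r)$. The gradient bound then follows from the exterior ball condition. Outside the charts, interior estimates apply. Finally, the argument for $z/\psi$ also shows that $\partial_i\by/\psi$ is of class $C^1$, which gives the last claim.

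b) The first assertion is the usual regularity for transmission problems, since $\MM$ is locally of class $C^{1,1}$ and the jump $2z/|\nabla\by|$ of the normal derivative is locally in $H^{1/2}$. Let $x_1\in\MM$. By \eqref{pwz} and the interior $H^2$-estimate,
\[
\|\zeta\|_{L^\infty(B_1)}+\|\zeta\|_{H^2(B_{1/2})}\le C\inf_{\MM\cap B_r(x_1)}H_0 .
\]
On a fixed cylinder, the embedding $H^1\hookrightarrow L^4$ gives
\[
\int\sup_{x_d}|F|^3\di x'\le C\int|F|^3+|F|^2|\partial_dF|\di x\le C\|F\|_{H^1}^3 .
\]
We apply this to $F=\nabla\zeta$ and note that $|\nabla z(x_1+r\,\cdot)|\le C(|\zeta|+|\nabla\zeta|)$. For small $c_1$ it follows that the integral of $N^3$ over $\MM\cap B_{r/8}(x_1)$ is at most $C$ times that of $H_0^3$. Cover $\MM\cap U$ by such balls with bounded overlap and use \eqref{pot}.
\end{proof}

Let $n_\pm$ be the inner unit normal of $\Omega_\pm$, which exists $\HH$-a.e.\ on $\Gamma_\pm$.

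\begin{lemma}\label{lem:trace}
Let $v\in L^2(\Omega)$ and $z=Gv$. There are functions $\partial_\pm z$ on $\NN_\pm$ with $|\partial_\pm z|\le CH_0$ such that, for $\HH$-a.e.\ $\hx\in\NN_\pm$,
\begin{equation}\label{taylor}
z(x)=\partial_\pm z(\hx)\,(x-\hx)\cdot n_\pm(\hx)+o(|x-\hx|)\quad\text{as }\Omega_\pm\ni x\to\hx .
\end{equation}
For all $\phi\in H_0^1(\Omega)$ it holds
\begin{equation}\label{green}
(\nabla z,\nabla\phi)=\int_{\Omega\setminus\ZZ}v\phi\di x-\int_\MM\frac{2z\phi}{|\nabla\by|}\di\HH-\sum_\pm\int_{\NN_\pm}\partial_\pm z\,\phi\di\HH .
\end{equation}
If $v_k\rightharpoonup v$ in $L^2(\Omega)$ and $r_k\searrow0$, then
\begin{equation}\label{comp}
r_k^{-1}\sup_{B_{r_k}(\hx)}|Gv_k-Gv|\to0\quad\text{in }L^3(\NN_\pm)\text{ as a function of }\hx .
\end{equation}
\end{lemma}

\begin{proof}
First let $v$ be bounded. Then $\nabla z$ is a bounded field with bounded divergence in the Lipschitz sets $\Omega_\pm$. It has inner normal traces $\partial_\pm z\in L^\infty(\Gamma_\pm)$ for which the Gauss--Green formula holds \cite{Anz}. By \eqref{lin} their sum on $\MM$ is $2z/|\nabla\by|$, and \eqref{green} follows.

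Let $\hx$ be a density point of $\NN_+$ in $\Gamma_+$ at which $\eta_+$ is differentiable and which is a Lebesgue point of $\partial_+z$ and $\gamma_+$. Every limit of $z(\hx+r\,\cdot)/r$ as $r\searrow0$ is Lipschitz and harmonic in $\{x\cdot n_+>0\}$ and vanishes on the boundary of this half-space. It is thus a multiple of $x\cdot n_+$ there. Passing to the limit in the rescaled Gauss--Green formula identifies the factor as $\partial_+z(\hx)$. This proves \eqref{taylor}, and \eqref{pwz} yields $|\partial_+z|\le CH_0$. The same argument applies to $\NN_-$.

For general $v$, choose bounded $v^m\to v$ in $L^2(\Omega)$. By \eqref{pot}, the functions $\partial_\pm Gv^m$ converge in $L^3(\NN_\pm)$. Their limit $\partial_\pm z$ satisfies \eqref{green} and the stated bound. By \eqref{pwz}, the upper limit of the remainder in \eqref{taylor} divided by $|x-\hx|$ is at most $CH_0[v-v^m](\hx)$. This tends to zero in $L^3(\NN_\pm)$, so \eqref{taylor} holds a.e.

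Finally, $\|Gv_k-Gv\|\to0$. By \eqref{pwz} and \eqref{pot}, the upper limit of the norms in \eqref{comp} is at most $C\varrho^{1/6}\sup_k\|v_k-v\|$ for every $\varrho\le\varrho_0$.
\end{proof}

\section{Expansion of the Solution Operator}\label{sec:exp}
Let $\|v\|$ be small, $z:=Gv$ and $\omega:=w-z$. In a chart we set
\[
H(\hx):=H_0(\hx)+N(\hx),\qquad e(x'):=\int_\R|\nabla\omega|^2+\omega^2\di x_d,
\]
with $N:=0$ outside $\MM$. The preceding results give
\begin{equation}\label{foot}
\|H\|_{L^3(\Gamma\cap U)}\le C\|v\|,\qquad|w(\hx)|\le CH(\hp+H),\qquad|z(\hx)|\le CH\hp .
\end{equation}
Below, $\int\cdot\di x_d$ extends over the vertical segment in $U\cap\Omega_\pm$ with foot point $\hx$, and over both segments if $\hx\in\MM$.

\begin{lemma}\label{lem:line}
For $\HH$-a.e.\ $\hx\in\MM\cap U$ it holds
\begin{equation}\label{line}
\Big|2w(\hx)-\hp\int(q-\bq)\di x_d\Big|\le C\big(H^2+(He)^{1/2}\big).
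\end{equation}
\end{lemma}

\begin{proof}
If $c_1\hp\le KH$, this follows from \eqref{layer} and \eqref{foot}. Otherwise we use that $q\,\partial_dy=\partial_d|y|$ and that $y$ has the sign of $\by$ at both ends of the line. This gives
\[
\int(q-\bq)\,\partial_dy\di x_d=2y(\hx)=2w(\hx).
\]
Only points with $s\le KH$ contribute. There $\partial_dy-\hp=(\psi-\hp)+\partial_dz+\partial_d\omega$, and the first two terms are bounded by $CH$. The Cauchy--Schwarz inequality for the third term completes the proof.
\end{proof}

\begin{theorem}[First-Order Expansion]\label{thm:first}
Under Assumption~\ref{ass}, all $v\in L^2(\Omega)$ satisfy
\[
\|S(\bu+v)-\by-Gv\|_{H^1(\Omega)}^2+\|S(\bu+v)\|_{L^1(\ZZ)}\le C\|v\|^3 .
\]
\end{theorem}

\begin{proof}
By \eqref{lip} we may assume that $\|v\|$ is small. Testing \eqref{weq} and \eqref{green} with $\omega$ gives
\begin{multline*}
\|\nabla\omega\|^2+\int_\ZZ(q-\bq-v)w\di x\\
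=\int_\MM\frac{2z\omega}{|\nabla\by|}\di\HH+\sum_\pm\int_{\NN_\pm}\partial_\pm z\,\omega\di\HH-\int_{\Omega\setminus\ZZ}(q-\bq)\omega\di x .
\end{multline*}
On $\ZZ$ we have $|\bq|=|\bu|\le1-c$ a.e. Hence $(q-\bq-v)w\ge\frac c2|w|-Cv^2|w|$ there, and $\int v^2|w|\di x\le C\|v\|^3$ by \eqref{lip}.

On the right-hand side we insert $\sum_i\chi_i$ and integrate first along vertical lines. Let $\chi=\chi_i$. For $s\le KH$ we have $|\chi\omega-(\chi\omega)(\hx)|\le C(He)^{1/2}$. Up to an error of at most $CH^{3/2}e^{1/2}$, a foot point thus contributes
\[
T:=(\chi\omega)(\hx)\Big(m-\int(q-\bq)\di x_d\Big).
\]
Here $m=2z(\hx)/\hp$ on $\MM$, $m=\gamma_\pm\partial_\pm z$ on $\NN_\pm$, and $m=0$ otherwise. In all cases the bracket is bounded by $CH$.

If $\hp\le H$ or $\hx\in\partial\Omega$, then $|\omega(\hx)|\le CH^2$, so $T\le CH^3$. In the remaining case $\hx\in\MM$ and $|\omega(\hx)|\le CH\hp$. Then Lemma~\ref{lem:line} implies
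\[
T\le-\frac{2(\chi\omega^2)(\hx)}{\hp}+CH\big(H^2+(He)^{1/2}\big).
\]
By \eqref{foot}, the whole right-hand side is at most $C\|v\|^3+C\|v\|^{3/2}\|\omega\|_{H^1(\Omega)}$. The inequalities of Poincar\'e and Young yield the claim.
\end{proof}

We now define the second-order term. Let $g\in L^\infty(\Omega)$, $p=Gg$ and $z=Gv$. Set $X:=p\nabla\by/|\nabla\by|^2$, and let $\{\nabla z\}$ be the mean of the two traces of $\nabla z$ on $\MM$. On $\NN_+\cup\NN_-$ we put
\begin{equation}\label{sigma}
\sigma(z):=\begin{cases}
\frac12\big(\lambda_-\,\partial_+z-\lambda_+\,\partial_-z\big)^+&\text{on }\NN_+\cap\NN_-,\\
(\pm\partial_\pm z)^+&\text{on }\NN_\pm\cap\partial\Omega,\\
0&\text{elsewhere.}
\end{cases}
\end{equation}
The curvature functional is
\begin{equation}\label{Lambda}
\begin{aligned}
\Lambda(p,z):={}&2\int_\MM\frac{z^2\dvg X+2z\,X\cdot\{\nabla z\}}{|\nabla\by|}\di\HH\\
&+\int_{\NN_+}\frac{\partial_+p}{\lambda_+}\big((\partial_+z)^2-\sigma(z)^2\big)\di\HH
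-\int_{\NN_-}\frac{\partial_-p}{\lambda_-}\big((\partial_-z)^2-\sigma(z)^2\big)\di\HH .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:reg} we have $|X|\le C$ and $|\dvg X|\le C/|\nabla\by|$ on $\MM$. Hence all integrands are bounded by $CH^2$, and the integrals converge absolutely.

\begin{theorem}[Second-Order Expansion]\label{thm:second}
Let Assumption~\ref{ass} hold, and let $g\in L^\infty(\Omega)$. If $v_k\rightharpoonup v$ in $L^2(\Omega)$ and $t_k\searrow0$, then
\[
\lim_{k\to\infty}\frac{2}{t_k^2}\big(g,\,S(\bu+t_kv_k)-\by-t_kGv_k\big)=\Lambda(Gg,Gv).
\]
\end{theorem}

\begin{proof}
Let $y_k$, $q_k$, $w_k$ belong to $\bu+t_kv_k$, and write $p=Gg$ and $z=Gv$. Theorem~\ref{thm:first} and the compactness of $G$ imply $w_k/t_k\to z$ in $H_0^1(\Omega)$.

\emph{(a) Localization.} For a Lipschitz function $\varphi$ define
\[
R_k(\varphi):=\int_\MM\frac{2\varphi pw_k}{|\nabla\by|}\di\HH+\sum_\pm\int_{\NN_\pm}\varphi\,\partial_\pm p\,w_k\di\HH-\int_\Omega\varphi p\,(q_k-\bq)\di x .
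\]
We test \eqref{green} for $p$ with $w_k$, and \eqref{weq} with $p$. Since $(v_k,p)=(g,Gv_k)$, we obtain
\[
(g,w_k-t_kGv_k)=\int_\ZZ gw_k\di x+R_k(1).
\]
The first term on the right is $O(t_k^3)$ by Theorem~\ref{thm:first}, and $R_k(1)=\sum_iR_k(\chi_i)$ for large $k$.

Fix $\chi=\chi_i$ and $\delta>0$. Choose a smooth $\theta$ with values in $[0,1]$ and $|\nabla\theta|\le C/\delta$ that equals $0$ where $\dist(\cdot,\ZZ)\le\delta$ and $1$ where $\dist(\cdot,\ZZ)\ge2\delta$. We split $\chi=\chi(1-\theta)+\chi\theta$.

\emph{(b) The part near $\ZZ$.} Let $\varphi=\chi(1-\theta)$. As $p$ is Lipschitz and vanishes on $\ZZ$, the Lipschitz constant of $\varphi p$ is bounded independently of $\delta$. We write $R_k(\varphi)$ as an integral over foot points. By \eqref{layer}, for large $k$ only the foot points in $\NN_\pm$ and in
\[
\Gamma_\delta:=\{\hx\in\Gamma:0<\dist(\hx,\ZZ)<3\delta\}
\]
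contribute.

A point of $\Gamma_\delta$ contributes at most $C(H^2+(He)^{1/2})$ in modulus, where $H$ and $e$ belong to $t_kv_k$. Indeed, replacing $\varphi p$ by its value at $\hx$ causes an error of at most $CH^2$. This value is zero on $\partial\Omega$. On $\MM$ it is bounded by $C\hp$, so \eqref{line} applies. By H\"older's inequality, \eqref{foot} and Theorem~\ref{thm:first}, the total contribution of $\Gamma_\delta$ is at most
\begin{equation}\label{tail}
C\,\HH(\Gamma_\delta)^{1/3}\,t_k^2,
\end{equation}
with $C$ independent of $\delta$.

For foot points in $\NN_\pm$ and large $k$ we may replace $\varphi$ by $\chi$. By Proposition~\ref{prop:blow}, their contribution divided by $t_k^2$ tends to
\begin{equation}\label{Nlimit}
\pm\frac12\int_{\NN_\pm}\chi\,\frac{\partial_\pm p}{\lambda_\pm}\big((\partial_\pm z)^2-\sigma(z)^2\big)\di\HH .
\end{equation}

\emph{(c) The part away from $\ZZ$.} Let $\varphi=\chi\theta$. In this step constants may depend on $\delta$. On the support of $\varphi$ in $\overline\Omega$ we have $\psi\ge c$. There $q_k\ne\bq$ implies $cs\le|\by|\le|w_k|\le Ct_k$.

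In a boundary chart the relevant foot points lie on $\partial\Omega$, so $|p|\le Cs\le C|w_k|$ wherever $q_k\ne\bq$. Integrating $\partial_dw_k$ from the boundary gives $|R_k(\varphi)|\le Ct_k^{3/2}\|\nabla w_k\|=o(t_k^2)$.

In an interior chart, $\Xi:=\varphi X$ is a compactly supported $C^1$-field with $\Xi\cdot\nabla\by=\varphi p$. On its support $\bq=\sgn\by$, and hence
\[
R_k(\varphi)=-\int_\Omega\bq\,\dvg(w_k\Xi)+(q_k-\bq)\,\Xi\cdot\nabla\by\di x .
\]
We insert the identity
\[
\bq\,\nabla w_k+(q_k-\bq)\nabla\by=\nabla(|y_k|-|\by|)-(q_k-\bq)\nabla w_k,
\]
use $q_k-\bq=t_kv_k+\Delta w_k$, and integrate by parts. The result is
\begin{multline}\label{rellich}
R_k(\varphi)=\int_\Omega t_kv_k\,\Xi\cdot\nabla w_k+\tfrac12|\nabla w_k|^2\dvg\Xi-\nabla w_k\cdot D\Xi\,\nabla w_k\di x\\
+\int_\Omega(|y_k|-\bq y_k)\dvg\Xi\di x .
\end{multline}

Now divide by $t_k^2$. Since $-\Delta z=v$ in $\Omega_\pm$, the first integral tends to
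\[
\sum_\pm\int_{\Omega_\pm}\dvg\Big(\tfrac12|\nabla z|^2\,\Xi-(\Xi\cdot\nabla z)\nabla z\Big)\di x=\int_\MM\frac{2z\,\Xi\cdot\{\nabla z\}}{|\nabla\by|}\di\HH .
\]
For the equality we used that $\Xi$ is normal to $\MM$ and that $\nabla z$ jumps by $2z\,n_+/|\nabla\by|$. In the second integral we substitute $x_d=\eta_++t_k\tau$. The convergence \eqref{stretch} holds for $y_k$, and
\[
\int_\R|\hp\tau+z|-(\hp\tau+z)\sgn\tau\di\tau=z^2/\hp .
\]
By dominated convergence, the second integral tends to $\int_\MM z^2\dvg\Xi/|\nabla\by|\di\HH$.

\emph{(d) Conclusion.} As $\delta\searrow0$ we have $\HH(\Gamma_\delta)\to0$, so \eqref{tail} becomes negligible. Moreover, $|\nabla\theta|\le C/|\nabla\by|$ on $\MM$. The term involving $\nabla\theta$ in step (c) is therefore bounded by $C\int_{\MM\cap\Gamma_\delta}z^2/|\nabla\by|^2\di\HH$, which tends to zero. We sum over $i$ and use $\sum_i\nabla\chi_i=0$ on $\Gamma$. This gives $t_k^{-2}R_k(1)\to\frac12\Lambda(p,z)$.
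\end{proof}

\section{Necessary and Sufficient Optimality Conditions}\label{sec:opt}
We define the adjoint state $\bar p:=G(\by-y_d)$ and the functional
\[
\QQ(v):=\|Gv\|^2+\nu\|v\|^2+\Lambda(\bar p,Gv),\qquad v\in L^2(\Omega).
\]

\begin{theorem}[No-Gap Second-Order Conditions]\label{thm:opt}
Let the data satisfy i) and ii), and let $\bu$ satisfy Assumption~\ref{ass}.
\begin{itemize}
\item[a)] If $\bu$ is locally optimal for \eqref{P} in $L^2(\Omega)$, then
\begin{equation}\label{grad}
\bar p+\nu(\bu-u_d)=0
\end{equation}
and $\QQ(v)\ge0$ for all $v\in L^2(\Omega)$.
\item[b)] The quadratic growth condition \eqref{QG} holds if and only if \eqref{grad} is satisfied and $\QQ(v)>0$ for all $v\in L^2(\Omega)\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v_k\rightharpoonup v$ and $t_k\searrow0$. Theorems~\ref{thm:first} and~\ref{thm:second} with $g=\by-y_d$ give
\begin{multline}\label{fexp}
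f(\bu+t_kv_k)-f(\bu)=t_k\big(\bar p+\nu(\bu-u_d),v_k\big)\\
+\frac{t_k^2}2\Big(\QQ(v)+\nu\big(\|v_k\|^2-\|v\|^2\big)\Big)+o(t_k^2).
\end{multline}
The choice $v_k=v$ proves a). It also shows that \eqref{QG} implies \eqref{grad} and $\QQ(v)\ge2\delta\|v\|^2$.

Conversely, assume \eqref{grad} and the positivity of $\QQ$, and suppose that \eqref{QG} fails. Then there are $t_k\searrow0$ and $v_k\rightharpoonup v$ with $\|v_k\|=1$ and $f(\bu+t_kv_k)-f(\bu)\le t_k^2/k$. From \eqref{fexp} we get $\QQ(v)+\nu(1-\|v\|^2)\le0$. Both terms are nonnegative, so $v=0$ and $\|v\|=1$. This is a contradiction.
\end{proof}

\begin{remark}~
\begin{itemize}
\item If the data and the meshes also meet the hypotheses of \cite{MW}, then the error estimates of \cite[Theorem~4.5]{MW} hold under the conditions in b). These involve only $\bu$ and solutions of the linear problem \eqref{lin}.
\item For $\MM=\emptyset$, the sign condition of \cite[Theorem~5.3]{MW} says in our setting that $(\by-y_d,\,S(\bu+v)-\by-Gv)\ge0$ for all small $v$. It therefore forces $\Lambda(\bar p,\cdot)\ge0$. Theorem~\ref{thm:opt} determines how negative $\Lambda$ may be.
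\item Assumption~\ref{ass} is compatible with stationarity for regular data. By Lemma~\ref{lem:reg}, every control that satisfies it fulfills \eqref{grad} for any bounded $y_d$ and the Lipschitz function $u_d=\bu+\bar p/\nu$. Furthermore, \eqref{grad} gives $\bu=u_d$ on $\ZZ$, so strict complementarity is a condition on $u_d$.
\end{itemize}
\end{remark}

\section{A One-Dimensional Example with a Branch Point}\label{sec:ex}
The following example shows that the term $\sigma$ can decide optimality. Let $\Omega=(-1,1)$, $b\in\R$ and
\begin{gather*}
\by=\tfrac12x|x|(1-x^2),\qquad\bu=6x|x|,\qquad\bar p=b\,x^+(1-x),\\
y_d=\by-2b\one_{(0,1)},\qquad u_d=\bu+\bar p/\nu .
\end{gather*}
Then \eqref{state} holds with $\bq=\sgn x$. Assumption~\ref{ass} is satisfied with $\MM=\emptyset$, $\ZZ=\NN_\pm=\{0\}$ and $\lambda_\pm(0)=1$. The operator $G$ solves the Dirichlet problems on $(-1,0)$ and $(0,1)$. Hence $\bar p$ is the adjoint state, and \eqref{grad} holds for every $b$. With $\alpha_\pm:=\partial_\pm z=\pm z'(0\pm)$ we find
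\[
\Lambda(\bar p,z)=b\Big(\alpha_+^2-\tfrac14\big((\alpha_+-\alpha_-)^+\big)^2\Big).
\]
For $b\ne0$ this is not an even function of $z$, and so it is not a quadratic form.

An expansion in sine series shows that the minimum of $\|z\|^2+\nu\|v\|^2$ for given $\alpha_\pm$ equals $\kappa(\alpha_+^2+\alpha_-^2)$, where
\[
\kappa:=\Big(\sum_{j=1}^\infty\frac{2\pi^2j^2}{1+\nu\pi^4j^4}\Big)^{-1}.
\]
We thus have to decide whether
\[
(\kappa+b)\alpha_+^2+\kappa\alpha_-^2-\tfrac b4\big((\alpha_+-\alpha_-)^+\big)^2>0\quad\text{for all }(\alpha_+,\alpha_-)\ne0 .
\]
For $b<0$ this is equivalent to $b>-\kappa$, as the choice $(\alpha_+,\alpha_-)=(-1,0)$ shows. For $b\ge0$, the Cauchy--Schwarz inequality reduces it to $\frac b4\big(\frac1{\kappa+b}+\frac1\kappa\big)<1$. By Theorem~\ref{thm:opt}, quadratic growth holds precisely if
\[
-\kappa<b<(1+\sqrt5)\,\kappa,
\]
and $\bu$ is not locally optimal for $b$ outside the closure of this interval. The upper threshold is due to $\sigma$ alone. Note that for $b>0$ both $\bar p$ and the multiplier $\bar p''+\by-y_d=b\,\delta_0$ are nonnegative. Sign conditions of the type used for the obstacle problem in \cite{KW} therefore do not ensure optimality at a branch point.

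\appendix
\section{Pointwise Estimates for the State}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:pw}]
We may assume $0<H<\infty$. Put $r_j:=2^{-j}\varrho/4$, $B^j:=B_{r_j}(x_0)$ and $m_j:=r_j^{1-d/2}\|v\|_{L^2(B^j)}$. Then $\sum_jm_j\le CH$. By \eqref{weq} and Lemma~\ref{lem:sub},
\[
A_0:=\sup_{B^0}|w|\le Cr_0H .
\]
This proves the claim in charts where $\psi\ge c$. Let the chart be centered in $\ZZ$. We indicate the translation $x\mapsto x+\delta e_d$ by a subscript $\delta$.

\emph{(a) The iteration.} Let $K_1$ and $K_2$ be large constants to be fixed below. Starting from $\delta_0=0$, we construct numbers $\delta_j,A_j\ge0$ such that
\begin{equation}\label{ind}
y\le\by_{\delta_j}+A_j\ \text{ in }B^j,\qquad\delta_j=K_1\sum_{i<j}\frac{A_i}{r_i},\qquad\sum_{i\le j}\frac{A_i}{r_i}\le C_1H .
\end{equation}
The step from $j$ to $j+1$ is carried out as long as $r_j\ge K_2H$.

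Write $r=r_j$ and $\delta=\delta_{j+1}$, and let $F:=(y-\by_\delta)^+$. By monotonicity, $F\le A_j$ in $B^j$. In a boundary chart the translation maps $B^j\cap\Omega$ into $\Omega$, and $F$ vanishes outside $\Omega$. On $\{F>0\}$ we have $q\ge\bq_\delta$. On the subset $D:=\{F>0,\ \by_\delta=0\}$ we even have $q-\bq_\delta=1-\bu_\delta\ge c$. Since $\bu$ is Lipschitz, Lemma~\ref{lem:sub} a) gives
\begin{equation}\label{kato}
\Delta F\ge c\one_D-|v|-C\delta\quad\text{in }B^j .
\end{equation}

\emph{(b) The set $\{F>0\}$ is small.} Testing \eqref{kato} with a cutoff function yields
\[
|D\cap B_{3r/4}(x_0)|\le Cr^d\big(A_j/r^2+m_j/r+\delta\big).
\]
Suppose that the segment $x+[\delta_j,\delta]e_d$ lies in a phase and that $s\ge r/(cK_1)$ along it. Then Lemma~\ref{lem:geo} gives $\by_\delta(x)-\by_{\delta_j}(x)\ge A_j$, so $F(x)=0$. Consequently $\{F>0\}\setminus D$ lies in at most two strips of height $C(r/K_1+\delta-\delta_j)$ around the translated graphs. With \eqref{ind} and $H\le r/K_2$ we arrive at
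\[
|\{F>0\}\cap B_{3r/4}(x_0)|\le Cr^d\Big(\frac1{K_1}+\frac{1+K_1C_1}{K_2}\Big).
\]

\emph{(c) Decay.} If the last bracket is small enough, Lemma~\ref{lem:sub} b) shows that
\[
\sup_{B^{j+1}}F\le A_{j+1}:=\tfrac18A_j+C\big(r_jm_j+r_j^2\delta_{j+1}\big).
\]
For $\Sigma_j:=\sum_{i\le j}A_i/r_i$, summation gives
\[
\Sigma_{j+1}\le C_2H+\big(\tfrac14+C_2K_1\varrho\big)\Sigma_j,\qquad\Sigma_0\le C_2H,
\]
where $C_2$ does not depend on $K_1$, $K_2$ or $C_1$. We set $C_1:=2C_2$. Then we choose $K_1$ large, $K_2\ge K_1C_1$ still larger, and $\varrho_0$ so small that $C_2K_1\varrho_0\le\frac14$. We also require that all balls and their translates stay in the neighborhood where the chart properties hold. This establishes \eqref{ind} for $j+1$.

\emph{(d) Conclusion.} Given $x\in B^0$, let $j$ be the largest constructed index with $x\in B^j$. Then $r_j\le2|x-x_0|+K_2H$. As $\psi$ is Lipschitz on $\overline\Omega$,
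\[
w(x)\le\by_{\delta_j}(x)-\by(x)+A_j\le CH\big(\psi(x_0)+r_j+H\big).
\]

The lower bound is proved in the same way with $F=(\by_{-\delta}-y)^+$. In a boundary chart the translation may now leave $\Omega$. We extend $\bu$ as a Lipschitz function with $|\bu|\le1-c$ and put $\bq:=\bu$ outside $\Omega$. Because $\by\ge0$, its zero extension satisfies $\Delta\by\ge\bq-\bu$. This inequality is all that \eqref{kato} requires.
\end{proof}

\section{Blow-Up at the Degenerate Free Boundary}\label{app:B}
We keep the notation from the proof of Theorem~\ref{thm:second}. By the symmetry $(y,u,g,x_d)\mapsto(-y,-u,-g,-x_d)$, it suffices to prove \eqref{Nlimit} for $\NN_+$. Let $E$ be the set of all $x'\in U'$ with $\hx=(x',\eta_+(x'))\in\NN_+$. On $E$ we define
\begin{align*}
\rho_k(x')&:=\frac1{t_k^2}\Big((\gamma_+\chi\,\partial_+p\,w_k)(\hx)-\int_{\eta_+(x')}^\ell\chi p\,(q_k-1)\di x_d\Big),\\
\rho(x')&:=\Big(\gamma_+\chi\,\partial_+p\,\frac{(\partial_+z)^2-\sigma(z)^2}{2\lambda_+}\Big)(\hx),
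\end{align*}
and we extend both functions by zero.

\begin{proposition}\label{prop:blow}
It holds $\int_E\rho_k\di x'\to\int_E\rho\di x'$.
\end{proposition}

\begin{proof}
\emph{(a) Reduction to a single point.} Let $H_k:=H_0[v_k]$. By \eqref{pw} and \eqref{layer} we have $|\rho_k|\le CH_k^2$, so $\rho_k$ is bounded in $L^{3/2}$. Let $\tilde\rho_k(x')$ be the mean of $\rho_k$ over the ball of radius $t_k$ around $x'$. The corresponding means of $\one_E$ tend to $1$ in $L^3(E)$, whence $\int_E(\rho_k-\tilde\rho_k)\di x'\to0$. By Vitali's theorem it suffices to prove that $\tilde\rho_k\to\rho$ in measure on $E$.

Assume the contrary. Along a subsequence, $|\tilde\rho_k-\rho|\ge\epsilon$ on subsets of $E$ of measure at least $2\epsilon$. By \eqref{pot} and \eqref{comp}, we may also assume that for a.e.\ $x'\in E$ and all $M\in\mathbb N$
\begin{equation}\label{good}
I_{Mt_k}v_k(\hx)\to0,\qquad t_k^{-1}\sup_{B_{Mt_k}(\hx)}|Gv_k-z|\to0 .
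\end{equation}
By Theorem~\ref{thm:first}, the functions
\[
e_k(x'):=t_k^{-3}\int_\R|\nabla(w_k-t_kGv_k)|^2\di x_d
\]
are bounded in $L^1(\R^{d-1})$. Let $e_k^*$ be their Hardy--Littlewood maximal functions. By the weak type inequality there is $M_0$ such that the sets
\[
E_k:=\{x'\in E:\ |\tilde\rho_k-\rho|\ge\epsilon,\ H_k+e_k^*\le M_0\}
\]
have measure at least $\epsilon$. The points that lie in infinitely many $E_k$ then form a set of positive measure. We choose $x'$ in this set with the following properties, each of which holds a.e.:
\begin{itemize}
\item the limits \eqref{good} hold, and \eqref{taylor} holds for $z$ and $p$ in every phase adjacent to $\hx$;
\item the graphs of $\Gamma_\pm$ and $\partial\Omega$ that pass through $\hx$ are differentiable there;
\item $x'$ is a Lebesgue point of $\one_E$, $\gamma_+$ and $\partial_+p$, and $\NN_-$ has density one in $\Gamma_-$ at $\hx$ if $\hx\in\NN_-$.
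\end{itemize}
After passing to a subsequence, $x'\in E_k$ for all $k$. We will show that $\tilde\rho_k(x')\to\rho(x')$ along a further subsequence, which is a contradiction.

\emph{(b) The rescaled problem.} From now on $\lambda_\pm$, $\alpha_\pm:=\partial_\pm z$ and $\sigma$ denote values at $\hx$, and $\tau:=x\cdot n_+(\hx)$. The graphs through $\hx$ are ordered, so they have the same tangent plane. Every limit of $t_k^{-2}\by(\hx+t_k\,\cdot)$ has Laplacian $\lambda_+$ in $\{\tau>0\}$ and vanishing Cauchy data on $\{\tau=0\}$. It therefore equals $\frac12\lambda_+\tau^2$ in this half-space. The negative phase is treated likewise. With \eqref{taylor} and \eqref{good} we obtain, locally uniformly,
\[
t_k^{-2}(\by+t_kGv_k)(\hx+t_k\,\cdot)\to P:=
\begin{cases}
\frac12\lambda_+\tau^2+\alpha_+\tau,&\tau\ge0,\\
-\frac12\lambda_-\tau^2-\alpha_-\tau,&\tau<0,\ \hx\in\NN_-,\\
0,&\tau<0,\ \hx\notin\NN_-.
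\end{cases}
\]

Let $Y_k:=t_k^{-2}y_k(\hx+t_k\,\cdot)$ and $Q_k:=q_k(\hx+t_k\,\cdot)$. By \eqref{pw} and $H_k(\hx)\le M_0$, the functions $Y_k$ are locally bounded. By \eqref{good}, $t_kv_k(\hx+t_k\,\cdot)\to0$ in $L^2_{\rm loc}$. Interior and boundary H\"older estimates \cite[Chapter~8]{GT} yield a subsequence with $Y_k\to Y$ locally uniformly and $Q_k\rightharpoonup^*Q$ in $L^\infty$. The limit solves
\begin{equation}\label{global}
-\Delta Y+Q=\bu(\hx),\qquad|Q|\le1,\qquad QY=|Y| .
\end{equation}
This holds in $\R^d$ if $\hx\in\Omega$. If $\hx\in\partial\Omega$, it holds in $\{\tau>0\}$, and $Y=0$ elsewhere. The bound $e_k^*(x')\le M_0$ and lower semicontinuity give
\begin{equation}\label{growth}
\int_{B_R}|\nabla(Y-P)|^2\di x\le CR^{d-1}\quad\text{for all }R>0 .
\end{equation}

\emph{(c) The limit is one-dimensional.} We define a solution $Y^0=Y^0(\tau)$ of \eqref{global}. At a branch point let
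\[
(Y^0)'=\max\{\lambda_+\tau+\alpha_+,\ -\lambda_-\tau-\alpha_-,\ 0\},
\]
with $Y^0=0$ where this derivative is minimal. At an interior one-phase point we omit the second entry of the maximum. At a boundary point we do the same for $\tau>0$ and put $Y^0=0$ for $\tau\le0$. Since $\lambda_++\lambda_-=2$, the minimal slope in the respective domain is the number $\sigma$ from \eqref{sigma}. In each case $(Y^0-P)'$ is bounded and has compact support, and
\begin{equation}\label{offset}
Y^0-P=\frac{\alpha_+^2-\sigma^2}{2\lambda_+}\quad\text{for large }\tau .
\end{equation}

We claim that $Y=Y^0$. For $R\ge1$, the estimate \eqref{growth} also holds for $Y-Y^0$. By Poincar\'e's inequality on dyadic balls, the mean of $|Y-Y^0|$ over $B_R$ is at most $CR^{1/2}$. This function is subharmonic by Lemma~\ref{lem:sub} a), so
\begin{equation}\label{half}
|Y-Y^0|\le C(1+|x|)^{1/2}.
\end{equation}

For $\beta\in\R$, let $Y^\beta$ be defined like $Y^0$ with $\alpha_\pm+\beta$ in place of $\alpha_\pm$. For $\beta>0$ the function $F:=(Y-Y^\beta)^+$ is subharmonic and grows at most linearly. It vanishes outside a set of the form
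\[
\{|\tau|\le C_\beta(1+|x|)^{1/2}\}.
\]
On a side of the hyperplane that carries a phase, this follows from \eqref{half} and $Y^\beta-Y^0\ge\beta|\tau|-C$. On the exterior side of a boundary point it is trivial. On the remaining side of a one-phase point we use that $\Delta|Y|\ge c$ on $\{Y\ne0\}$. By the maximum principle, $Y(x)\ne0$ implies $\sup_{B_{|\tau|/2}(x)}|Y|\ge c\tau^2$, and \eqref{half} again bounds $|\tau|$.

This set has density zero at infinity. The mean value inequality therefore gives $\sup_{B_R}F\le\frac14\sup_{B_{2R}}F$ for all large $R$, and linear growth forces $F=0$. In the same way $Y\ge Y^{-\beta}$. Letting $\beta\searrow0$ proves the claim.

\emph{(d) Evaluation.} On the lines that enter the mean $\tilde\rho_k(x')$, the estimate \eqref{pw} at $\hx$ and Lemma~\ref{lem:geo} show that $q_k=1$ for $s>Ct_k$. After rescaling, all integrals thus extend over a bounded set. By \eqref{taylor}, $t_k^{-1}p(\hx+t_k\,\cdot)$ converges there uniformly to $\partial_+p(\hx)\,\tau$. For $\tau>0$ we have $Q-1=(Y^0-P)''$, and $\di x_d=\gamma_+\di\tau$ along vertical lines. Hence
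\[
\tilde\rho_k(x')\to(\gamma_+\chi\,\partial_+p)(\hx)\Big(Y^0(0)-\int_0^\infty\tau\,(Y^0-P)''\di\tau\Big).
\]
Integration by parts shows that the bracket equals the constant in \eqref{offset}. The limit is therefore $\rho(x')$.
\end{proof}

\end{document}
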